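# A Short Proof of the Maximum Principle for Diffusions with Hard Terminal State Restrictions

Claude

*Autonomous unpublished manuscript*

A short proof is given of Seierstad's maximum principle for controlled diffusions in which some states must take prescribed terminal values almost surely. The hypotheses are those of the original theorem: the restricted states have no Brownian term, the diffusion coefficient is uncontrolled, and smoothness, boundedness, closedness and local controllability conditions hold. The terminal restriction is met by one forward recursion in time, and the multipliers come from one separation of convex sets.

## 1. Introduction

For diffusions whose terminal state is free or restricted only in expectation, maximum principles can be found in Kushner [1], Haussmann [2], Peng [3], and Yong and Zhou [4]. Restrictions holding almost surely were treated by Seierstad, first for piecewise deterministic systems [5] and then for diffusions [6]. Below, the main theorem of [6] is proved again, with the same hypotheses and conclusion. The only earlier proof known to me is the one in [6]. It derives an attainability theorem and an abstract maximum principle from Ekeland's variational principle. To apply them, it introduces a weighted metric on the controls and a norm built from martingale differences, and shows that differentiability and controllability persist at all controls near the optimal one. The general multiplier rule of Liu et al. [7], stated for reflexive spaces, also rests on Ekeland's principle.

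None of these tools is needed here, and the system is linearized only at the optimal control. The error accumulated by the restricted states is known at each time, so it can be cancelled during the next half of the remaining time. The cancellation leaves a new error, small enough to be cancelled in turn, and at the terminal time no error remains. Optimality then keeps the cone of first order variations away from an explicit open convex set. Separating the two gives the multipliers, in the normal and abnormal cases alike.

Several ingredients are borrowed. From [6] come the dyadic intervals accumulating at the terminal time, the switching on a fixed fraction of each, and the shortening of the interval of controllability. Formula (3.82) of [6] also contains the device of delivering a random variable during an interval at whose left end it is known. Lemma 3.1 is a form of the classical chattering lemma; see Warga [8]. Repeated correction of a residual is familiar from Graves [9], and catching up on shrinking time intervals from Dudley [10]. On representing random variables as Lebesgue integrals of adapted processes, see also [11, 12]. The final separation is in the manner of Dubovitskii and Milyutin [13]. What is added here is the direct use of such corrections in the nonlinear system, together with the choice of the set to be separated.

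## 2. The Problem and the Maximum Principle

Let $J=[0,T]$, $X=\mathbb R^{n^*}$ and $Y=\mathbb R^{m^*}$, $m^*<n^*$, and let $\pi:X\to Y$ select the first $m^*$ coordinates. On a complete probability space $(\Omega,\Phi,P)$, let $\{\Phi_t\}$ be a right continuous filtration containing the null sets, and let $W=(W^1,\dots,W^{n'})$ be a standard $\{\Phi_t\}$-Brownian motion. A process is called *progressive* if, for each $t$, its restriction to $[0,t]\times\Omega$ is Lebesgue $\times\,\Phi_t$-measurable. The argument $\omega$ is suppressed. We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_2$ for the norm of $L_2(\Omega)$, $|I|$ for the Lebesgue measure of $I\subset J$, and
$$\|z\|:=\operatorname{ess\,sup}_t|z(t)|_2 .$$

Let $U$ be a Borel subset of a Euclidean space. The set $U'$ of controls consists of progressive $U$-valued processes and has two closedness properties.

**(U₁)** If $u_1,\dots,u_m\in U'$ and $C_1,\dots,C_m$ is a measurable partition of $J$, then the process equal to $u_i$ on $C_i$ belongs to $U'$.

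**(U₂)** If $u$ is progressive and $U$-valued, $u_n\in U'$, and the measure of $\{t:P(u(t)\ne u_n(t))>0\}$ tends to zero, then $u\in U'$.

The functions $f:J\times X\times U\to X$ and $\sigma^j:J\times X\to X$, $j=1,\dots,n'$, satisfy the following assumptions, for some constants $M$ and $M^+$.

**(A₁)** $f$ and $\sigma^j$ are continuously differentiable in $x$.

**(A₂)** $f$ and $\sigma^j$ have one-sided limits in $t$, and $f$, $f_x$ are separately continuous in $x$ and $u$.

**(B₁)** $\pi f_x$ is uniformly continuous in $x$, uniformly in $(t,u)$.

**(B₂)** $\|f(\cdot,0,u(\cdot))\|\le M$ for all $u\in U'$, and $|\sigma^j(t,0)|\le M$.

**(B₃)** $|f_x|\le M^+$ and $|\sigma^j_x|\le M^+$ everywhere.

**(B₄)** $\pi\sigma^j=0$.

For $u\in U'$, let $x^u$ be the continuous solution of
$$dx=f(t,x,u(t))\,dt+\sum_j\sigma^j(t,x)\,dW^j,\qquad x(0)=x_0. \tag{2.1}$$
Given $a\in X$ and $\tilde y\in Y$, the problem is
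$$\max_{u\in U'}E\langle x^u(T),a\rangle\quad\text{subject to}\quad \pi x^u(T)=\tilde y\ \text{ a.s.} \tag{2.2}$$
(In [6] it is also assumed that $a\neq0$ and $\pi a=0$. This will not be used.)

Let $u^*$ be optimal, and put $x^*=x^{u^*}$ and
$$A(t)=f_x(t,x^*(t),u^*(t)),\qquad A_j(t)=\sigma^j_x(t,x^*(t)),$$
$$g_u(t)=f(t,x^*(t),u(t))-f(t,x^*(t),u^*(t)),\qquad G=\operatorname{co}\{g_u:u\in U'\}.$$
Let $C(t,s)$ be the resolvent of $dq=Aq\,dt+\sum_jA_jq\,dW^j$; see Lemma B in the appendix. For $\alpha\in(0,\infty]$, let $B^\alpha$ be the set of progressive $Y$-valued $z$ with $\|z\|<\alpha$, and let
$$B_\alpha=\Big\{\int_0^Tz\,dt:z\in B^\alpha\Big\}.$$
The controllability condition, (2.10) in [6], requires that for some $\alpha>0$, $c\in[0,T)$ and $\check z\in B^\infty$,
$$1_{[c,T]}(\check z+B^\alpha)\subset\{1_{[c,T]}\pi h:h\in G\}. \tag{2.3}$$

**Theorem 2.1** (Seierstad [6]). *Suppose that* (U₁), (U₂), (A₁), (A₂), (B₁)–(B₄) *and* (2.3) *hold, with $u^*$ optimal in* (2.2). *Then there are a number $\Lambda_0\ge0$ and a linear functional $\nu$ on $B_\infty$, bounded on $B_1$, such that $(\Lambda_0,\nu)\ne0$ and, for every $u\in U'$,*
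$$\Big\langle\int_0^T\pi C(T,t)g_u(t)\,dt,\ \nu\Big\rangle+\Lambda_0E\Big\langle\int_0^TC(T,t)g_u(t)\,dt,\ a\Big\rangle\le0. \tag{2.4}$$

*Remark 2.2.* If (2.3) holds with $\check z=0$, the multipliers can be chosen so that $\Lambda_0=1$ and $\nu$ extends to a continuous linear functional on $L_2(\Omega,\Phi,Y)$. This is Remark 2.2 of [6], and a proof is included below. The other remarks of [6], such as the reformulation of (2.4) by an adjoint process, are not treated here.

## 3. Proof of Theorem 2.1

Two elementary lemmas precede the proof steps (A)–(E). The appendix records the standard facts on stochastic differential equations that are used.

By (B₂) and (B₃),
$$\|h\|\le D:=2(M+M^+\|x^*\|)\qquad\text{for all }h\in G. \tag{3.1}$$
Note that $0=g_{u^*}\in G$. Let $\mathcal G=\bigcup_{N\ge0}NG$, a convex cone. For $g\in\mathcal G$, let $q^g$ solve
$$dq=(Aq+g)\,dt+\sum_jA_jq\,dW^j,\qquad q(0)=0. \tag{3.2}$$
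The solution depends linearly on $g$. Since $\pi A_j=0$, we have $\pi q^g(T)=\int_0^T\pi(Aq^g+g)\,dt\in B_\infty$. By Lemma B, (2.4) is the case $g=g_u$ of
$$\langle\pi q^g(T),\nu\rangle+\Lambda_0E\langle q^g(T),a\rangle\le0\qquad\text{for all }g\in\mathcal G, \tag{3.3}$$
and this is what will be proved.

**Lemma 3.1.** *Let $h\in G$, $I=[s,s')\subset J$, $\theta\in(0,1]$ and $\eta>0$. There are a finite union of intervals $H\subset I$ with $|H|=\theta|I|$ and a control $u\in U'$, equal to $u^*$ outside $H$, such that*
$$\Big|\int_s^t(g_u-\theta h)\,d\tau\Big|_2\le\eta\qquad\text{for all }t\in[s,s'].$$

*Proof.* Write $h=\sum_{i=1}^m\lambda_ig_{v_i}$ as a convex combination, with $v_i\in U'$. Cut $I$ into $n$ equal cells, and in each cell mark disjoint intervals of relative lengths $\theta\lambda_1,\dots,\theta\lambda_m$. Let $H^i$ be the union of the $i$th marked intervals, and let $H=\bigcup_iH^i$. Put $u=v_i$ on $H^i$ and $u=u^*$ outside $H$. Then $u\in U'$ by (U₁), and on $I$
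$$g_u-\theta h=\sum_i\phi_ig_{v_i},\qquad\phi_i:=1_{H^i}-\theta\lambda_i .$$
We have $|\phi_i|\le1$, and $\phi_i$ has integral zero over each cell. Hence $\sup_{t\in[s,s']}|\int_s^t\phi_i\psi\,d\tau|\to0$ as $n\to\infty$ for every step function $\psi$, and by density for every integrable $\psi$. Apply this to almost every path of $g_{v_i}$. The supremum is at most $\int_I|g_{v_i}|\,d\tau\in L_2(\Omega)$, so it tends to zero in $L_2(\Omega)$ by dominated convergence. Take $n$ large. □

**Lemma 3.2.** *Let $q$ be continuous and adapted, with $Q:=\sup_t|q(t)|\in L_2(\Omega)$. For $\delta>0$ and $u\in U'$, put*
$$R^u=\frac{f(t,x^*+\delta q,u)-f(t,x^*,u)}{\delta}-Aq,\qquad S^j=\frac{\sigma^j(t,x^*+\delta q)-\sigma^j(t,x^*)}{\delta}-A_jq .$$
*Then $|R^u|\le2M^+Q$. As $\delta\downarrow0$, $R^{u^*}$ and $S^j$ tend to zero in $L_2(J\times\Omega)$, and $\|\pi R^{u^*}\|\to0$.*

*Proof.* By (B₃), $|R^u|$ and $|S^j|$ are at most $2M^+Q$. By (A₁), $R^{u^*}$ and $S^j$ tend to zero pointwise, hence in $L_2(J\times\Omega)$. By (B₁) and (B₃), $\pi f_x$ has a bounded nondecreasing modulus of continuity $m(\cdot)$ in $x$, independent of $(t,u)$. Thus $|\pi R^{u^*}(t)|\le m(\delta Q)Q$ for all $t$, and $|m(\delta Q)Q|_2\to0$ by dominated convergence. □

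### (A) An Inequality to Be Proved

Let $L$ be the constant of Lemma A, which depends only on $M^+$, $T$ and $n'$. Condition (2.3) remains true when $c$ is increased, so we may assume
$$c>0,\qquad M^+LD(T-c)\le\frac\alpha4 . \tag{3.4}$$
We may also take $\check z=0$ on $[0,c)$. Define
$$\varepsilon=\frac{\alpha(T-c)}{8T},\qquad K=|a|LD(T-c).$$
Steps (B)–(D) prove that, for $g\in\mathcal G$ and $z\in B^\varepsilon$,
$$\pi q^g(T)=\int_0^T(z-\check z)\,dt\quad\Longrightarrow\quad E\langle q^g(T),a\rangle\le K. \tag{3.5}$$

Fix $g\in NG$ and $z\in B^\varepsilon$ satisfying the premise, and write $q=q^g$. Let $\delta>0$ be so small that $\theta:=(N+1)\delta\le1$. For $u\in U'$, define
$$r^u=\frac{x^u-x^*}{\delta}-q,\qquad e^u(t)=\pi r^u(t)+\int_0^t(z-\check z)\,ds .$$
By the premise and $\pi x^*(T)=\tilde y$,
$$e^u(0)=0,\qquad e^u(T)=\delta^{-1}(\pi x^u(T)-\tilde y). \tag{3.6}$$
So the terminal restriction means $e^u(T)=0$.

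### (B) Construction of a Control

Put $t_0=0$, $t_1=c$, and $t_{k+1}=(t_k+T)/2$ for $k\ge1$. Let $I_k=[t_k,t_{k+1})$. Then $|I_1|=(T-c)/2$, and $|I_{k+1}|=|I_k|/2$ for $k\ge1$.

Start with $u_0=u^*$. Given $u_k\in U'$, let $e_k=e^{u_k}(t_k)$, which is $\Phi_{t_k}$-measurable. If $k\ge1$ and
$$|e_k|_2<\alpha|I_k|, \tag{3.7}$$
then $-1_{I_k}e_k/|I_k|\in B^\alpha$. In this case (2.3) provides $h_k\in G$ with $\pi h_k=\check z-e_k/|I_k|$ on $I_k$, so that
$$e_k+\int_{I_k}(\pi h_k-\check z)\,dt=0. \tag{3.8}$$
In all other cases put $h_k=0$. Note that (3.8) holds for $k=0$, since all its terms vanish.

Apply Lemma 3.1 to $(g+h_k)/(N+1)\in G$ on $I_k$, with the above $\theta$ and with $\eta=\delta^2|I_k|$. Let $u_{k+1}$ equal the resulting control on $I_k$ and $u_k$ elsewhere. Then $u_{k+1}\in U'$ by (U₁).

Let $u=u_{k+1}$ on $I_k$ for each $k$, and let $u(T)=u^*(T)$. This process is progressive and agrees with $u_k$ on $[0,t_k)$. Hence $u\in U'$ by (U₂), and $e^u(t_k)=e_k$ a.s. by uniqueness in (2.1). By construction, $u=u^*$ on $I_k$ outside a set of measure $\theta|I_k|$, and
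$$\Big|\int_{t_k}^t(\delta^{-1}g_u-g-h_k)\,ds\Big|_2\le\delta|I_k|,\qquad t\in[t_k,t_{k+1}]. \tag{3.9}$$

### (C) Comparison with the Linear Variation

From now on, $o(1)$ denotes a nonnegative number that tends to zero with $\delta$ and is independent of $t$, $k$ and the choices made in (B). Write $r=r^u$ and $y=x^*+\delta q$, so that $x^u-y=\delta r$. Put
$$\beta=\frac{f(t,x^u,u)-f(t,y,u)}{\delta},\qquad\gamma^j=\frac{\sigma^j(t,x^u)-\sigma^j(t,y)}{\delta}.$$
By (B₃), $|\beta|\le M^+|r|$ and $|\gamma^j|\le M^+|r|$. Equations (2.1) and (3.2) give
$$\begin{aligned}r(t)&=\int_0^t\beta\,ds+\sum_j\int_0^t\gamma^j\,dW^j+\rho(t),\\ \rho(t)&:=\int_0^t(R^u+\delta^{-1}g_u-g)\,ds+\sum_j\int_0^tS^j\,dW^j,\end{aligned} \tag{3.10}$$
with $R^u$ and $S^j$ as in Lemma 3.2.

Outside a set of times of measure $\theta T$, we have $R^u=R^{u^*}$. Moreover, $h_0=0$ and $\|h_k\|\le D$ for all $k$. Hence (3.9), Itô's isometry and Lemma 3.2 yield
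$$\begin{aligned}|\rho(t)|_2&\le\int_0^T|R^{u^*}|_2\,ds+2M^+|Q|_2\theta T+\delta T+D(t-c)^++\sum_j\Big(\int_0^T|S^j|_2^2\,ds\Big)^{1/2}\\&=D(t-c)^++o(1).\end{aligned}$$
By Lemma A,
$$|r(t)|_2\le LD(t-c)^++o(1),\qquad t\in J. \tag{3.11}$$
This estimate is valid whether or not (3.7) holds at each stage.

### (D) The Terminal Restriction

By (B₄), $\pi$ removes the stochastic integrals from (3.10). Therefore
$$e_{k+1}=\Big[e_k+\int_{I_k}(\pi h_k-\check z)\,dt\Big]+\int_{I_k}(\pi\beta+\pi R^u+z)\,dt+\pi\int_{I_k}(\delta^{-1}g_u-g-h_k)\,dt .$$
Whenever (3.8) holds, the bracket vanishes. Then (3.9), (3.11) and Lemma 3.2 give
$$\begin{aligned}|e_{k+1}|_2&\le|I_k|\Big(M^+\sup_{t\in I_k}|r(t)|_2+\|\pi R^{u^*}\|+2M^+|Q|_2\theta+\varepsilon+\delta\Big)\\&\le|I_k|\big(M^+LD(t_{k+1}-c)^++\varepsilon+o(1)\big).\end{aligned} \tag{3.12}$$
Let $\delta$ be so small that this $o(1)$ is less than $\varepsilon$. For $k=0$, (3.12) gives
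$$|e_1|_2<2\varepsilon T=\frac{\alpha(T-c)}4<\alpha|I_1| .$$
If (3.7) holds for some $k\ge1$, then so does (3.8). By (3.12), (3.4) and $\varepsilon\le\alpha/8$,
$$|e_{k+1}|_2<|I_k|\Big(\frac\alpha4+2\varepsilon\Big)\le\alpha|I_{k+1}| .$$
Thus (3.7) holds for all $k\ge1$, and $e_k\to0$ in $L_2(\Omega)$. Since $e^u$ has continuous paths, $e^u(T)=0$ a.s. By (3.6), $u$ satisfies the terminal restriction.

Optimality of $u^*$ and (3.11) now give
$$0\ge\delta^{-1}E\langle x^u(T)-x^*(T),a\rangle=E\langle q(T)+r(T),a\rangle\ge E\langle q(T),a\rangle-K-o(1).$$
Letting $\delta\downarrow0$ proves (3.5).

### (E) Separation

On the vector space $B_\infty$, define
$$|w|_*=\inf\Big\{\|z\|:z\in B^\infty,\ w=\int_0^Tz\,dt\Big\}.$$
This is a norm, because $|w|_2\le T|w|_*$, and its open ball of radius $s$ about zero is $B_s$. By (3.5), the subsets
$$\Gamma=\{(\pi q^g(T),E\langle q^g(T),a\rangle):g\in\mathcal G\},\qquad O=\Big(B_\varepsilon-\int_0^T\check z\,dt\Big)\times(K,\infty)$$
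of $B_\infty\times\mathbb R$ are disjoint. In a real normed space, two disjoint nonempty convex sets, one of them open, can be separated by a nonzero continuous linear functional [14, Theorem 3.4]. So there is a nonzero continuous functional $F(w,\lambda)=\langle w,\nu\rangle+\Lambda_0\lambda$ with $\sup_\Gamma F\le\inf_OF$.

Since $\Gamma$ is a cone containing zero, $\sup_\Gamma F=0$, which gives (3.3). It also follows that $F\ge0$ on $O$, and letting $\lambda\to\infty$ gives $\Lambda_0\ge0$. Continuity of $\nu$ means that it is bounded on $B_1$. Theorem 2.1 is proved. □

*Proof of Remark 2.2.* Let $\check z=0$. If $\Lambda_0=0$, then $\nu\ge0$ on the symmetric set $B_\varepsilon$, so $\nu=0$, a contradiction. Normalize so that $\Lambda_0=1$. For $s\in[c,T)$, put
$$\mu(s)=\sup_{z\in B^1}\Big\langle\int_s^Tz\,dt,\nu\Big\rangle<\infty .$$
Given $z\in B^1$, (2.3) and (U₁) provide $h\in G$ with $h=0$ on $[0,s)$ and $\pi h=\alpha z$ on $[s,T]$. Lemma A gives $|q^h(t)|_2\le LD(t-s)^+$, and
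$$\pi q^h(T)=\alpha\int_s^Tz\,dt+\int_s^T\pi Aq^h\,dt .$$
Insert this in (3.3) and take the supremum over $z$. The result is
$$\alpha\mu(s)\le(M^+\mu(s)+|a|)LD(T-s).$$
By (3.4), $\mu(s)\le\kappa(T-s)$, where $\kappa=4|a|LD/(3\alpha)$.

Now let $w=\int_0^Tz\,dt$ with $z\in B^\infty$. Then $w$ is also the integral over $[s,T]$ of the progressive process $z(t)+(T-s)^{-1}\int_0^sz\,d\tau$. Hence
$$|\langle w,\nu\rangle|\le\kappa\Big((T-s)\|z\|+\Big|\int_0^sz\,d\tau\Big|_2\Big)\longrightarrow\kappa|w|_2\qquad(s\uparrow T).$$
The Hahn–Banach theorem extends $\nu$ continuously to $L_2(\Omega,\Phi,Y)$. □

*Remark 3.3* (a weaker controllability condition). Theorem 2.1 remains true if the right-hand side of (2.3) is replaced by its closure in $L_2(J\times\Omega,Y)$. Indeed, under (3.7) one can still choose $h_k\in G$ so that the left-hand side of (3.8) has $L_2$-norm at most $\delta|I_k|$. This adds $\delta$ to the term $o(1)$ in (3.12), and nothing else in steps (A)–(E) changes.

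## Appendix

The following existence theorem is used; see [4, Chapter 1, Section 6]. Suppose that the coefficients of an Itô equation are progressive, are Lipschitz continuous in the state with a nonrandom constant, and belong to $L_2(J\times\Omega)$ when the state is zero. Then, for each nonrandom initial value, there is a pathwise unique continuous adapted solution $x$, and $E\sup_t|x(t)|^2<\infty$.

This applies to (2.1), (3.2) and the linear equations below. The required measurability holds because $f$ and $\sigma^j$ are Borel in $t$ and jointly continuous in their other arguments, and their derivatives are limits of difference quotients.

**Lemma A.** *Let $r,\beta,\gamma^j$ be progressive, with $\sup_t|r(t)|_2<\infty$, $|\beta|\le M^+|r|$ and $|\gamma^j|\le M^+|r|$. If*
$$r(t)=\int_0^t\beta\,ds+\sum_j\int_0^t\gamma^j\,dW^j+\rho(t),$$
*then $|r(t)|_2\le L\sup_{s\le t}|\rho(s)|_2$, where $L^2=3\exp\big(3(M^+)^2(T+n')T\big)$.*

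*Proof.* For $s\le t$, the Cauchy–Schwarz inequality and Itô's isometry give
$$|r(s)|_2^2\le3\sup_{\tau\le t}|\rho(\tau)|_2^2+3(M^+)^2(T+n')\int_0^s|r(\tau)|_2^2\,d\tau .$$
Apply Gronwall's inequality. □

**Lemma B.** *The matrix solution of $d\Psi=A\Psi\,dt+\sum_jA_j\Psi\,dW^j$, $\Psi(0)=\mathrm{Id}$, is invertible, so the resolvent is $C(t,s)=\Psi(t)\Psi(s)^{-1}$. For $g\in\mathcal G$,*
$$q^g(T)=\int_0^TC(T,t)g(t)\,dt ,$$
*the integral being taken pathwise.*

*Proof.* Let $V$ solve
$$dV=V\Big(\sum_jA_j^2-A\Big)dt-\sum_jVA_j\,dW^j,\qquad V(0)=\mathrm{Id}.$$
Itô's product rule gives $d(V\Psi)=0$, so $V=\Psi^{-1}$. The same rule shows that $\Psi(t)\int_0^tVg\,ds$ solves (3.2), and uniqueness completes the proof. □
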